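\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fI}{\mathfrak I}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Loss of derivatives for parabolic systems with memory]{The sharp loss of derivatives in the control of parabolic systems with memory}
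\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study systems of $n$ heat equations with a common diffusion coefficient, constant couplings and $m$ controls. The memory kernel is an exponential times a matrix polynomial of degree at most $K$. The controls act on a moving open set which covers each point for a time bounded from below. Under a necessary rank condition, we determine the initial states that can be driven to rest by $L^2$ controls. The states with $(n-m)\big((K+1)(n-m+1)+2\big)$ derivatives in the scale of the Dirichlet Laplacian are always among them, and for all $n>m$ and $K$ we construct a system for which no smaller number suffices. We also give two equations with a quadratic kernel which are memory-type null controllable in $L^2$ by one control acting everywhere. For them, this property fails even for smooth data as soon as an open set is left uncontrolled near the final time.
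\end{abstract}

\maketitle

\section{Introduction}

Kalman's rank condition decides whether a finite dimensional linear system is controllable. It also decides whether a system of heat equations with constant couplings is null controllable in $L^2$, from any open set and in any time (\cite{ABDG}). We ask how much of this principle survives when the equations have memory.

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, $T>0$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We consider
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_t-\Delta y=Ay+\int_0^tM(t-s)y(s)\,ds+Bu\chi_{\cO}&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega.
\end{array}
\right.
\end{equation}
Here $y_0\in L^2(\Omega)^n$, $u\in L^2(Q)^m$, $A\in\R^{n\times n}$, the matrix $B\in\R^{n\times m}$ has rank $m\ge1$, and
\begin{equation}\label{ker}
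M(t)=e^{at}\sum_{k=0}^KM_k\frac{t^k}{k!}\not\equiv0,\qquad a\in\R,\quad M_k\in\R^{n\times n}.
\end{equation}
We denote by $(\lambda_j,e_j)$ the eigenvalues and orthonormal eigenfunctions of $-\Delta$ with Dirichlet conditions, and put $\cH^\sigma=D((-\Delta)^{\sigma/2})^n$.

Even for one equation, memory destroys null controllability from a fixed region (\cite{GI,HP,IP}). Following an idea from viscoelasticity (\cite{CRZ}), Chaves-Silva, Zhang and Zuazua \cite{CZZ} let the support of the control move. They asked that both the state and a memory term vanish at time $T$, and proved two kinds of results. For systems of ordinary differential equations, this is possible under rank conditions (\cite[Theorem 3.3]{CZZ}). For one heat equation with a kernel of the form \eqref{ker}, it is possible for all $L^2$ data if the support sweeps $\Omega$ in a suitable way (\cite[Theorem 4.7]{CZZ}).

Wang, Zhang and Zuazua \cite{WZZ} later characterized the sets from which a two-sided observability estimate holds for one equation with an analytic kernel. See also \cite{JG} for sums of exponentials and \cite{LZZ} for related open problems. Our positive results use the condition of \cite{WZZ}, for open sets. By compactness, it holds for the supports considered in \cite{CZZ}.

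\begin{assumption}\label{moc}
The set $\cO\subset Q$ is open, and there is $\tau_0>0$ such that $\{t:(t,x)\in\cO\}$ has measure at least $\tau_0$ for a.e. $x\in\Omega$.
\end{assumption}

We distinguish two goals. The first is that of \cite[Definition 1.1]{CZZ} with $\widetilde M=M$.

\begin{definition}
A state $y_0$ is memory-type null controllable from $\cO$ if, for some $u\in L^2(Q)^m$,
\begin{equation}\label{mt}
y(T)=0\quad\mbox{and}\quad\int_0^TM(T-s)y(s)\,ds=0.
\end{equation}
It is controllable to rest from $\cO$ if $u$ can be chosen so that, in addition,
$$\int_0^TM^{(k)}(T-s)y(s)\,ds=0,\qquad k=1,\dots,K.$$
\end{definition}

The second property means that $y$ remains zero after $T$ without further control. For $K=0$ the two properties coincide.

One might expect the two results of \cite{CZZ} to combine, so that a rank condition on each Fourier mode and a moving support would give controllability of \eqref{sys} in $L^2$. To see what happens instead, take
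\begin{equation}\label{ex3}
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
M\equiv\begin{pmatrix}-1&4&-2\\-2&5&-2\\0&0&2\end{pmatrix},\qquad
B=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\end{equation}
Every mode can be driven to rest. A mode with large eigenvalue $\lambda$ has three slow exponents, close to $1/\lambda$, $2/\lambda$ and $3/\lambda$, at which the Laplace transform of the control is prescribed. The Kalman determinant of $(M+sA,B)$ is $\pm s^3$, and one of the prescribed values has size $\lambda^3$. Interpolation at three points so close together costs a further factor $\lambda^2$. This suggests that ten derivatives of $y_0$ are needed, which is indeed the case.

Our results are the following.

\begin{itemize}
\item Under Assumption \ref{moc} and the necessary rank condition \eqref{rank} at each $\lambda_j$, all states in $\cH^\sigma$ are controllable to rest when
\begin{equation}\label{loss}
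\sigma=(n-m)\big((K+1)(n-m+1)+2\big).
\end{equation}
For all $n>m$ and $K\ge0$, there is a system satisfying the rank condition for which no smaller $\sigma$ suffices, whatever $T$ and $\cO$ are (Corollary \ref{main}). For one control and a constant kernel the number is $n^2+n-2$.

\item Under the same assumptions we describe, for each system, exactly which states are controllable to rest. They do not depend on $T$ or on $\cO$ (Theorem \ref{data}).

\item For the weaker goal \eqref{mt}, the loss can be infinite. There is a system with $n=2$, $m=1$ and $K=2$ whose modes all satisfy the rank condition of \cite{CZZ}, and whose $L^2$ states are all memory-type null controllable from $Q$. If an open set is left uncontrolled near time $T$, then \eqref{mt} forces one component of $y_0$ to be real analytic on that set (Theorem \ref{infinite}).
\end{itemize}

The closest earlier work concerns parabolic-transport systems on the circle. These include equations with memory whose control moves at constant speed. Beauchard, Koenig and Le Balc'h \cite[Section 7.1]{BKL} found a $2\times2$ parabolic-transport system that loses one derivative. Koenig and Lissy \cite{KL} proved that, for $n'$ unknowns and large time, a spectral rank condition gives null controllability in $H^{4n'(n'-1)}$. They showed that $L^2$ does not suffice in general, and left the exact space open. We answer the corresponding question for \eqref{sys} in any dimension, and show that a quadratic loss really occurs.

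Section \ref{s2} reduces the problem to controls acting on the whole domain. Section \ref{s3} computes the cost of controlling one mode and constructs the extremal systems. Section \ref{s4} contains the results on \eqref{sys}, and Section \ref{s5} some remaining questions.

\section{Duality and observability on moving supports}\label{s2}

Replacing $y$ by $e^{-at}y$ and $A$ by $A-aI$, we assume from now on that $a=0$. We write $[\,\cdot\,|\,\cdot\,]$ for the Kalman matrix of a pair, and $C$ for a generic positive constant. Minimal realizations, the Hautus test and pole placement are used as in \cite{So}.

Fix a minimal realization $M(t)=He^{tE}F$ with $E\in\R^{\nu\times\nu}$. Thus $(E,F)$ is controllable, $(H,E)$ is observable, and $E^{K+1}=0$. Put $z(t)=\int_0^te^{(t-s)E}Fy(s)\,ds$. By observability, rest at time $T$ means $y(T)=0$ and $z(T)=0$. The $j$-th Fourier coefficient of $X=(y,z)$ solves, with $\lambda=\lambda_j$,
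\begin{equation}\label{ode}
X'=\cA_\lambda X+\cB u,\qquad X(0)=\binom{y_0}{0},\qquad
\cA_\lambda=\begin{pmatrix}A-\lambda&H\\F&E\end{pmatrix},\quad\cB=\binom B0.
\end{equation}
The rank condition mentioned in the Introduction is
\begin{equation}\label{rank}
\rank[\cA_\lambda|\cB]=n+\nu.
\end{equation}

We separate slow and fast variables by Chang's transformation \cite{Ch}. By the implicit function theorem, there is a $\nu\times n$ matrix $R_\e$, holomorphic near $\e=0$ and real for real $\e$, such that
\begin{equation}\label{ric}
R_\e=F+\e(R_\e A-E_\e R_\e),\qquad\mbox{where }E_\e=E+\e R_\e H.
\end{equation}
Let $\e=1/\lambda$, $A_\e=A-\e HR_\e$ and $\zeta=\lambda z+R_\e y$. Then \eqref{ode} becomes
\begin{equation}\label{tri}
y'=(A_\e-\lambda)y+\e H\zeta+Bu,\qquad\zeta'=E_\e\zeta+R_\e Bu,\qquad\zeta(0)=R_\e y_0.
\end{equation}
Hence the characteristic polynomial of $\cA_\lambda$ is
\begin{equation}\label{char}
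P_\lambda(s)=\det(s-E_\e)\det(s+\lambda-A_\e).
\end{equation}
Fix $j_0$ so large that this holds, with coprime factors, for all $\lambda\ge\lambda_{j_0}$.

For the fast part we use the spectral inequality (\cite{LR,LZ}): if $\omega\subset\Omega$ is nonempty and open, then
\begin{equation}\label{spec}
|f|^2_{L^2(\Omega)}\le Ce^{C\sqrt\Lambda}|f|_{L^2(\omega)}^2,\qquad f\in\operatorname{span}\{e_j:\lambda_j\le\Lambda\},\quad\Lambda>0.
\end{equation}

\begin{lemma}\label{fast}
Let $0\le t_1<t_2\le T$ and let $\omega\subset\Omega$ be nonempty and open. Consider a finite sum $f=\sum_{j\ge j_0}e^{-\lambda_jt}g_j(t)e_j$ with $\det(\partial_t-A_{1/\lambda_j})g_j=0$, and put
$$\cE_j(t)=e^{-2\lambda_jt}\sum_{i<n}|g_j^{(i)}(t)|^2,\qquad\cE=\sum_j\cE_j.$$
Then $\cE(t_2)\le C\int_{t_1}^{t_2}\int_\omega|f|^2$, with $C$ independent of $f$.
\end{lemma}

\begin{proof}
We follow the telescoping argument of \cite{Mi}. The $g_j$ solve monic equations of order $n$ with uniformly bounded coefficients. Therefore, for $0\le t<t'\le T$,
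$$\cE_j(t')\le Ce^{-2\lambda_j(t'-t)}\cE_j(t),\qquad
\cE_j(t')\le C(t'-t)^{1-2n}\int_t^{t'}|e^{-\lambda_js}g_j(s)|^2ds.$$
The second estimate follows by rescaling $(t,t')$ to $(0,1)$ and by compactness of the set of coefficients. Use the second estimate on $(t+\tau,t+2\tau)$ and \eqref{spec} for $\lambda_j\le\Lambda$, and the first estimate for $\lambda_j>\Lambda$. This gives
$$\cE(t+2\tau)\le C\tau^{1-2n}e^{C\sqrt\Lambda}\Big(\int_{t+\tau}^{t+2\tau}\!\!\int_\omega|f|^2+e^{-2\Lambda\tau}\cE(t)\Big).$$
Take $\Lambda=L^2/\tau^2$, with $L$ so large that the factor in front is at most $e^{L^2/\tau}$ for all $\tau\le T$. Then
$$e^{-L^2/\tau}\cE(t+2\tau)-e^{-2L^2/\tau}\cE(t)\le\int_t^{t+2\tau}\!\!\int_\omega|f|^2.$$
It remains to sum over $\tau=2^{-k-2}(t_2-t_1)$, $t=t_1+2\tau$, $k\ge0$.
\end{proof}

The next estimate involves only the characteristic polynomial, so no rank condition is needed. Its proof is a compactness-uniqueness argument based on analyticity in time, as in \cite{WZZ}.

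\begin{proposition}\label{obs}
Under Assumption \ref{moc}, there are $t_2\in(0,T)$ and $C>0$ such that
$$\int_{t_2}^T\!\!\int_\Omega|\phi|^2\le C\iint_\cO|\phi|^2$$
for every finite sum $\phi=\sum_j\phi_j(t)e_j$ with $P_{\lambda_j}(\partial_t)\phi_j=0$.
\end{proposition}

\begin{proof}
Let $t_3=\inf\{t:(t,x)\in\cO\mbox{ for some }x\}+\tau_0/2$. The set $\cO'=\cO\cap\{t>t_3\}$ satisfies Assumption \ref{moc} with $\tau_0/2$. Since $\cO$ is open, it contains a cylinder $(t_1,t_2)\times\omega$ with $t_2<t_3$.

For $j\ge j_0$, use \eqref{char} to write $\phi_j=\psi_j+e^{-\lambda_jt}g_j$, where $\det(\partial_t-E_{1/\lambda_j})\psi_j=0$ and $g_j$ is as in Lemma \ref{fast}. Put
$$S_j=\sum_{i<\nu}|\psi_j^{(i)}(0)|^2,\qquad\cN_j=S_j+\cE_j(t_2).$$
For $j<j_0$, put $\cN_j=|\phi_j|^2_{L^2(0,T)}$. Let $\mathcal X$ be the Hilbert space of sequences $(\phi_j)$ of solutions with $\sum\cN_j<\infty$. On bounded subsets of $\{\operatorname{Re}t\ge t_2\}$ we have $|\phi_j(t)|^2\le C\cN_j$. So each element of $\mathcal X$ defines an $L^2(\Omega)$-valued holomorphic function on $\{\operatorname{Re}t>t_2\}$, and it suffices to prove
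\begin{equation}\label{goal}
\sum_j\cN_j\le C\iint_\cO|\phi|^2.
\end{equation}

Let $\pi=\sum_{j\ge j_0}\sum_{i<\nu}\psi_j^{(i)}(0)\,t^ie_j/i!$. The coefficients of $\det(s-E_\e)-s^\nu$ are $O(\e)$, and $t_3>t_2$. Hence
$$|\phi(t)-\pi(t)|_{L^2(\Omega)}^2\le C\sum_j\lambda_j^{-2}\cN_j,\qquad t_3\le t\le T.$$
For fixed $x$, the function $\pi(\cdot,x)$ is a polynomial of degree less than $\nu$. By the Remez inequality, its coefficients are bounded by a constant times its $L^2$ norm on any subset of $(0,T)$ of measure at least $\tau_0/2$. Integrating in $x$ gives $\sum S_j\le C\iint_{\cO'}|\pi|^2$. Also, Lemma \ref{fast} gives
$$\cE(t_2)\le C\Big(\iint_\cO|\phi|^2+\sum_{j\ge j_0}S_j+\sum_{j<j_0}\cN_j\Big).$$
Together these estimates yield
\begin{equation}\label{weak}
\sum_j\cN_j\le C\iint_\cO|\phi|^2+C\sum_j\lambda_j^{-2}\cN_j.
\end{equation}

Suppose that \eqref{goal} fails. Then there are finite sums of norm one in $\mathcal X$ which tend to zero in $L^2(\cO)$ and converge weakly to some $\phi\in\mathcal X$. The last term of \eqref{weak} is compact, so $\phi\ne0$, while $\phi=0$ on $\cO'$. The Taylor series of $\phi$ at $t=T$ has radius of convergence greater than $T-t_3$ in $L^2(\Omega)$, and hence also for a.e. fixed $x$. Thus $\phi(\cdot,x)$ is analytic on $[t_3,T]$ and vanishes on a set of positive measure. It follows that $\phi=0$, a contradiction.
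\end{proof}

\begin{corollary}\label{transfer}
Under Assumption \ref{moc}, there is $T'\in(0,T)$ with the following property. Every state which is controllable to rest at time $T'$ from $(0,T')\times\Omega$ is controllable to rest at time $T$ from $\cO$.
\end{corollary}

\begin{proof}
Consider finite sums $\Psi(t)=\sum_je^{(T-t)\cA_{\lambda_j}^\top}\eta_je_j$ with $\eta_j\in\R^{n+\nu}$. A solution $X$ with control $u$ acting on all of $\Omega$ satisfies
\begin{equation}\label{dual}
(X(t),\Psi(t))-(X(0),\Psi(0))=\int_0^t(u,\cB^\top\Psi)\,ds.
\end{equation}
Apply Proposition \ref{obs} to the components of $\cB^\top\Psi(T-\cdot)$ and to the time reflection of $\cO$, and set $T'=T-t_2$. If a control $v$ gives $X(T')=0$, then
$$|(X(0),\Psi(0))|\le C|v|_{L^2}\,|\cB^\top\Psi|_{L^2(\cO)}.$$
By the Hahn--Banach and Riesz theorems, there is $u\in L^2(\cO)^m$ with $\iint_\cO u\cdot\cB^\top\Psi=-(X(0),\Psi(0))$ for all $\Psi$. By \eqref{dual}, this control gives $X(T)=0$.
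\end{proof}

\section{The finite dimensional case}\label{s3}

We now study \eqref{ode} as $\lambda\to+\infty$. We write
\begin{equation}\label{rpl}
r=n-m,\qquad p=K+1,\qquad\ell=\frac{p\,r(r+1)}2,
\end{equation}
so that the number in \eqref{loss} is $2(r+\ell)$.

In Subsections \ref{s31} and \ref{s32} we assume that \eqref{rank} holds for some $\lambda$. The minors of $[\cA_\lambda|\cB]$ are polynomials, so \eqref{rank} then holds for all but finitely many $\lambda\in\C$.

\subsection{The cost of one mode}\label{s31}

By \eqref{tri}, the matrix $W_\e=[E_\e|R_\e B]$ has rank $\nu$ for small $\e\ne0$. Its Smith form over the ring $\C\{\e\}$ of convergent power series therefore has diagonal entries $\e^{\kappa_1},\dots,\e^{\kappa_\nu}$. We call
$$\kappa=\max_i\kappa_i$$
the \emph{index} of the system. For real $\e$, let $W_\e^\dagger=W_\e^\top(W_\e W_\e^\top)^{-1}$ be the right inverse of least norm. Its norm is comparable to $|\e|^{-\kappa}$.

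\begin{theorem}\label{cost}
Let $c_T(\lambda,y_0)$ be the least $L^2(0,T)$ norm of a control giving $X(T)=0$ in \eqref{ode}. For each $T>0$ there is $C$ such that, for all large $\lambda=1/\e$ and all $y_0\in\R^n$,
\begin{equation}\label{c1}
C^{-1}|W_\e^\dagger R_\e y_0|\le c_T(\lambda,y_0)\le C\big(|W_\e^\dagger R_\e y_0|+|y_0|\big).
\end{equation}
Moreover, $\e^\kappa W_\e^\dagger R_\e$ has a nonzero limit as $\e\to0$.
\end{theorem}

\begin{proof}
By the Cayley--Hamilton theorem, $e^{-tE_\e}=\sum_{i<\nu}\alpha_i(t,\e)E_\e^i$, where $\alpha_i(t,\e)\to(-t)^i/i!$ uniformly on $[0,T]$ as $\e\to0$. By \eqref{tri}, we have $\zeta(\tau)=0$ if and only if
$$W_\e\xi=-R_\e y_0,\qquad\mbox{where }\xi_i=\int_0^\tau\alpha_i(t,\e)u(t)\,dt.$$
Taking $\tau=T$ gives the lower bound in \eqref{c1}.

The Gram matrix of the $\alpha_i$ on $(0,T/3)$ is uniformly invertible for small $\e$. So we can obtain $\zeta(T/3)=0$ with a control of norm at most $C|W_\e^\dagger R_\e y_0|$. Then $|y(T/3)|$ is bounded by the right side of \eqref{c1}. Let $X^0$ be the free continuation of this solution. By \eqref{tri},
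$$|X^0(t)|\le Ce^{-\lambda(t-T/3)}|y(T/3)|.$$
We remove this remainder by algebraic solvability, as in \cite[Lemma 10]{KL}. Fix $\theta\in C_c^\infty(2T/3,T)$ with integral $-1$, and put $(v_i)_i=[\cA_\lambda|\cB]^\dagger\,\theta X^0$, so that $\theta X^0=\sum_i\cA_\lambda^i\cB v_i$. For $u=\sum_i\partial_t^iv_i$, integration by parts gives
$$\int_{2T/3}^Te^{(T-t)\cA_\lambda}\cB u\,dt=\int_{2T/3}^Te^{(T-t)\cA_\lambda}\theta X^0\,dt=-X^0(T).$$
Since $[\cA_\lambda|\cB]^\dagger$ is rational in $\lambda$, this control has norm at most $C\lambda^Ce^{-\lambda T/3}|y(T/3)|$. This proves \eqref{c1}.

Finally, $E_\e W_\e=W_\e S_\e$ with a bounded block companion matrix $S_\e$. Hence $E_\e^iR_\e=W_\e S_\e^iW_\e^\dagger R_\e$. The matrix $[E_\e|R_\e]$ tends to $[E|F]$, which has rank $\nu$. So $W_\e$ has a right inverse of norm at most $C|W_\e^\dagger R_\e|$, and $|W_\e^\dagger R_\e|$ is comparable to $|W_\e^\dagger|$. Since $W_\e^\dagger R_\e$ is meromorphic at $0$, the last assertion follows.
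\end{proof}

\subsection{Bounds for the index}\label{s32}

Let $\fR=\C\{s,\e\}$ be the ring of holomorphic germs at the origin of $\C^2$. Put
$$h=\frac{\e}{1+\e s}=\frac1{s+\lambda}.$$
Then $(s,h)$ are also local coordinates, and $h/\e$ is a unit. Define
$$G(s)=A+H(s-E)^{-1}F=A+\sum_{k=0}^KM_ks^{-k-1},\qquad N(s)=s^pG(s).$$
Thus $N$ is a matrix polynomial of degree at most $p$. We introduce the $\fR$-modules
$$\Gamma=\{Y\in\fR^n:GY\in\fR^n\},\qquad\fI=(I-hG)\Gamma+B\fR^m\subset\fR^n.$$

We record two elementary facts. First, for $Y\in\fR^n$,
\begin{equation}\label{gam}
Y\in\Gamma\iff Z:=(s-E)^{-1}FY\in\fR^\nu.
\end{equation}
Indeed, $GY=AY+HZ$. If $HZ$ is holomorphic, then so is every $HE^{i+1}Z=sHE^iZ-HE^iFY$, and observability applies. Second, the left eigenvectors of $\cA_\lambda$ with eigenvalue $s\ne0$ are exactly the rows
\begin{equation}\label{eig}
\big(q,\ qH(s-E)^{-1}\big)\quad\mbox{with }q\ne0,\quad qG(s)=(s+\lambda)q.
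\end{equation}

\begin{lemma}\label{mod}
The index $\kappa$ is the least integer $k\ge0$ such that $h^k\fR^n\subset\fI$.
\end{lemma}

\begin{proof}
We have $\fR^\nu=(s-E_\e)\fR^\nu\oplus\C\{\e\}^\nu$. To decompose a germ, apply Weierstrass division by $\det(s-E_\e)$ and replace $s^i$ by $E_\e^i$ in the remainder. The sum is direct, because $\frac1{2\pi i}\oint(s-E_\e)^{-1}g(\e)\,ds=g(\e)$ on any small fixed circle when $\e$ is small enough.

For $f\in\fR^n$, let $\Pi f\in\C\{\e\}^\nu$ be the second component of $R_\e f$. The map $\Pi$ is $\C\{\e\}$-linear. It is onto because $[E|F]$ has rank $\nu$, and $\Pi(B\fR^m)=W_\e\C\{\e\}^{m\nu}$.

To find its kernel, consider the change of variables
$$f=(1+\e s-\e A)Y-\e HZ,\qquad\zeta=Z+\e R_\e Y.$$
It is the identity at $\e=0$, so it is an automorphism of $\fR^{n+\nu}$. By \eqref{ric},
$$(s-E_\e)\zeta-R_\e f=(s-E)Z-FY.$$
With \eqref{gam}, this shows that $\ker\Pi=(1+\e s-\e G)\Gamma=(I-hG)\Gamma$. Therefore
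$$\fR^n/\fI\simeq\C\{\e\}^\nu/W_\e\C\{\e\}^{m\nu}.$$
The module on the right is annihilated by $\e^k$ exactly when $k\ge\kappa$.
\end{proof}

\begin{theorem}\label{upper}
If \eqref{rank} holds for some $\lambda$, then
$$\Big\lceil\frac{\nu}{mp}\Big\rceil-1\le\kappa\le r+\ell.$$
\end{theorem}

\begin{proof}
Suppose that $mpk<\nu$. Then some unit vector is orthogonal to the first $pk$ blocks of $W_\e$. The other blocks are $O(\e^k)$, since $E_\e^p=O(\e)$. Hence $\kappa\ge k$, which is the lower bound.

For the upper bound, let $\cK(s)=(B,NB,\dots,N^rB)$.

\emph{Step 1: $\cK$ has rank $n$ over the field $\C(s)$.} Suppose not. The ranks of $(B,\dots,N^iB)$ start at $n-r$ and increase strictly until they become constant. So the pair $(G(s),B)$ is uncontrollable for every $s\neq0$. Let $\rho(s)$ be an uncontrollable eigenvalue. It stays bounded as $s\to\infty$. By \eqref{eig}, condition \eqref{rank} fails on the unbounded set of values $\lambda=\rho(s)-s$, a contradiction.

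\emph{Step 2.} Select $n$ columns of $\cK$ that are independent over $\C(s)$, proceeding from left to right. After the columns of $B$, each block contributes at least one column until rank $n$ is reached. So the $i$-th additional column has degree at most $pi$, and the resulting nonzero minor has degree at most $p(1+\dots+r)=\ell$. Its order of vanishing at $0$ is also at most $\ell$. Therefore
$$V=\C\{s\}^n/\cK\,\C\{s\}^{m(r+1)}$$
has dimension $\ell_0\le\ell$ over $\C$. Let $f_1,\dots,f_{\ell_0}\in\C\{s\}^n$ represent a basis of $V$.

\emph{Step 3.} Choose $\lambda_*\ne0$ satisfying \eqref{rank}. By the Hautus test, the matrix
$$\begin{pmatrix}\lambda_*-A&-H&B\\-F&s-E&0\end{pmatrix}$$
is onto at $s=0$, so it has a right inverse over $\C\{s\}$. Applying this inverse to $(f_i,0)$, we find $Y_i\in\Gamma\cap\C\{s\}^n$ with
$$(I-\lambda_*^{-1}G)Y_i-f_i\in B\,\C\{s\}^m.$$
Expand the classes of $Y_i$ and $GY_i$ in the basis of $V$. This gives
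$$(I-hG)Y_i\equiv\sum_kD_{ik}(h)f_k\pmod{\cK\fR^{m(r+1)}},$$
where $D$ is affine in $h$ and $D(1/\lambda_*)=I$. So $\det D$ is a nonzero polynomial of degree at most $\ell_0$, and it divides $h^{\ell_0}$ in $\fR$. The $f_k$ and the columns of $\cK$ generate $\fR^n$. By Cramer's rule,
\begin{equation}\label{st3}
h^{\ell_0}\fR^n\subset\fI+\cK\fR^{m(r+1)}.
\end{equation}

\emph{Step 4.} For every $Y\in\fR^n$ we have $s^pY\in\Gamma$, and so $hNY\equiv s^pY$ modulo $\fI$. Hence $h^iN^iBU\equiv s^{pi}BU\equiv0$ for all $U\in\fR^m$. It follows that $h^r\cK\fR^{m(r+1)}\subset\fI$. Multiplying \eqref{st3} by $h^r$ and using Lemma \ref{mod}, we obtain $\kappa\le r+\ell_0\le r+\ell$.
\end{proof}

\subsection{Systems with the largest index}

\begin{theorem}\label{sharp}
For all $n>m\ge1$ and $K\ge0$, there are real matrices $A$, $B$ and a real matrix polynomial $M$ of degree $K$ such that $\rank B=m$, $\rank[A|B]=n$, condition \eqref{rank} holds for every $\lambda\in\C$, and $\kappa=r+\ell$.
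\end{theorem}

\begin{proof}
It suffices to treat $m=1$, $n=r+1$. For $m>1$, append $m-1$ uncoupled equations without memory, each with its own control. This preserves the rank conditions and the module $\fR^n/\fI$.

Number the coordinates from $0$ to $r$. Let $B$ be the last coordinate vector. Let $A_{l-1,l}=1$ for $1\le l\le r$, with all other entries zero. Then $\det[A|B]=\pm1$. We shall construct $N$ with a left eigenvector that is orthogonal to $B$ to order $s^\ell$.

\emph{Step 1: a dual basis.} On the algebra $\mathsf J=\R[[s]]/(s^\ell)$, let $\langle f,g\rangle$ be the coefficient of $s^{\ell-1}$ in $fg$. This pairing is nondegenerate. Give the function $s^ie^{ls}$, $i,l\ge0$, the weight $i+pl$, and put $L=pr-1$. There are $\ell$ such functions of weight at most $L$. They form a fundamental system for the operator $\prod_{l<r}(\partial_s-l)^{p(r-l)}$ of order $\ell$. Hence their Taylor series form a basis of $\mathsf J$.

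For $0\le l<r$, let $w_l$ be the element of the dual basis corresponding to $s^{L-pl}e^{ls}$. Put $w_{-1}=w_r=0$. Let $\mathsf J'$ be the span of the basis elements of weight at most $L-p$. It has codimension $pr$. We claim that:
\begin{itemize}
\item[(a)] the elements $s^iw_l$, $0\le i<p$, $0\le l<r$, form a basis of $\mathsf J'^\perp$;
\item[(b)] $e^sw_l-s^pw_{l-1}\in\mathsf J'^\perp$ for $0\le l\le r$;
\item[(c)] $w_l(0)\ne0$ for some $l$.
\end{itemize}

For (a), let $f=s^ke^{l's}$ have weight $L-i'$ with $i'\ge i$. Then $s^if$ is a basis element, and
$$\langle s^iw_l,f\rangle=\langle w_l,s^if\rangle=\delta_{ii'}\delta_{ll'}.$$
Taking $i'\ge p$ gives $s^iw_l\in\mathsf J'^\perp$. Taking $i'<p$ gives a triangular matrix of pairings with unit diagonal, so these $pr$ elements are independent.

For (b), let $f=s^ke^{l's}$ have weight at most $L-p$. Then $l'\le r-2$, and $e^sf$ and $s^pf$ are basis elements. Both $\langle w_l,e^sf\rangle$ and $\langle w_{l-1},s^pf\rangle$ equal $1$ if $f$ has weight $L-p$ and $l'=l-1$. Otherwise both vanish.

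If (c) were false, then (a) would give $\mathsf J'^\perp\subset s\mathsf J$, and so $s^{\ell-1}\in\mathsf J'$. Multiplication by $s$ annihilates $s^{\ell-1}$. But it is injective on $\mathsf J'$, where it maps distinct basis elements to distinct basis elements. This proves (c).

\emph{Step 2: the kernel.} Represent the $w_l$ by polynomials and let $q=(w_0,\dots,w_{r-1},0)$. By (a) and (b), there is a real matrix polynomial $N_1$, with $N_1-s^pA$ of degree less than $p$, such that $qN_1\equiv e^sq$ modulo $s^\ell$. For a constant real row $\gamma$, to be chosen below, put
$$N=N_1-\Big(\sum_{i<K}\frac{s^i}{i!}\Big)I+B\gamma,\qquad\mu(s)=\sum_{i\ge K}\frac{s^i}{i!}.$$
The identity $N=s^pA+\sum_kM_ks^{K-k}$ defines the kernel $M$. We have
\begin{equation}\label{quasi}
qN\equiv\mu q\pmod{s^\ell},\qquad qB=0,\qquad q(0)\ne0.
\end{equation}

Let $\cK=[N|B]$. By \eqref{quasi}, $q\cK\equiv0$ modulo $s^\ell$, so $s^\ell$ divides $\det\cK$. On the other hand, $\det\cK$ has degree $\ell$ and leading coefficient $\det[A|B]$. Hence
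\begin{equation}\label{det}
\det\cK(s)=\pm s^\ell.
\end{equation}
A left null vector of $\cK(0)$ independent of $q(0)$ would make $\det\cK$ divisible by $s^{\ell+1}$. So $\cK(0)$ has rank $r$, and the uncontrollable part of $(N(0),B)$ is one dimensional, with eigenvalue $\mu(0)$. By pole placement, we choose $\gamma$ so that the other $r$ eigenvalues of $N(0)$ are distinct, nonzero and different from $\mu(0)$. In particular $M_K=N(0)\ne0$.

Near $s=0$, a holomorphic change of basis now gives $N=\operatorname{diag}(\mu_0,\dots,\mu_r)$ with $\mu_0(0)=\mu(0)$. Write $B=(b_0,\dots,b_r)^\top$ and $q=(q_0,\dots,q_r)$ in this basis. By \eqref{quasi}, $q_i\equiv0$ modulo $s^\ell$ for $i\ge1$. So $q_0$ is a unit, and then $\mu_0\equiv\mu$ and $b_0\equiv0$ modulo $s^\ell$. Since $\ell>K$, the function $\mu_0$ vanishes to order exactly $K$. By Vandermonde's formula, $\det\cK$ is a unit times $b_0\cdots b_r$. So \eqref{det} shows that $b_1,\dots,b_r$ are units.

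\emph{Step 3: the rank condition.} By \eqref{det} and \eqref{eig}, the Hautus test for $(\cA_\lambda,\cB)$ holds at every $s\ne0$. In the diagonal basis, $Y=(s+\lambda-G)^{-1}$ has the entries $s^p/((s+\lambda)s^p-\mu_i)$, which are holomorphic at $s=0$. So is $GY=(s+\lambda)Y-I$. By \eqref{gam},
$$(s-\cA_\lambda)^{-1}\binom I0=\binom{Y}{(s-E)^{-1}FY}$$
is holomorphic at $0$. If $(q',q'')\cA_\lambda=0$, multiplying by this row shows that $q'/s$ is holomorphic, so $q'=0$. Then $q''F=0$ and $q''E=0$, so $q''=0$. Thus \eqref{rank} holds for every $\lambda$.

\emph{Step 4: the index.} In the diagonal basis, $\Gamma=s\fR\times(s^p\fR)^r$ and $(I-hG)\Gamma=g_0\fR\times\dots\times g_r\fR$, where
$$g_0=s-h\mu_0(s)s^{-K},\qquad g_i=s^p-h\mu_i(s)\quad(i\ge1).$$
By Lemma \ref{mod}, $(h^\kappa,0,\dots,0)^\top\in\fI$. So there is $U\in\fR$ with
$$h^\kappa-b_0U\in g_0\fR,\qquad b_iU\in g_i\fR\quad(i\ge1).$$
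The germs $g_1,\dots,g_r$ have nonzero differential at the origin and define the distinct curves $h=s^p/\mu_i(s)$. They are therefore pairwise coprime. Since $\fR$ is factorial and $b_1,\dots,b_r$ are units, $g_1\cdots g_r$ divides $U$.

Now restrict to the curve $g_0=0$, that is, $h=s^p/\mu_0(s)$. On it, $h$ vanishes to order exactly one in $s$, while $h^\kappa=b_0U=O(s^{\ell+r})$. Hence $\kappa\ge\ell+r$. Theorem \ref{upper} gives equality.
\end{proof}

\begin{remark}
For $r=2$ and $K=0$, one finds $w_0=s-2$ and $w_1=2$. Taking $(0,0,2)$ as the last row of $N$ gives the system \eqref{ex3}, for which $\kappa=5$.
\end{remark}

\section{Memory-type null controllability of parabolic systems}\label{s4}

\subsection{Controllability to rest}

\begin{theorem}\label{data}
Let $M$ be of the form \eqref{ker}, and let Assumption \ref{moc} hold.

(i) If \eqref{rank} fails at $\lambda_j$, then some state $ve_j$, $v\in\R^n$, is not controllable to rest from $\cO$.

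(ii) If \eqref{rank} holds at every $\lambda_j$, then $y_0=\sum_jy_{0,j}e_j\in L^2(\Omega)^n$ is controllable to rest from $\cO$ if and only if
\begin{equation}\label{series}
\sum_{j\ge j_0}\big|W_{1/\lambda_j}^\dagger R_{1/\lambda_j}\,y_{0,j}\big|^2<\infty.
\end{equation}
This holds for all $y_0\in\cH^{2\kappa}$. For $v$ outside a proper subspace of $\R^n$ and $\varphi\in L^2(\Omega)$, it holds for $y_0=\varphi v$ if and only if $y_0\in\cH^{2\kappa}$.
\end{theorem}

\begin{proof}
(i) The states that the pair $(\cA_{\lambda_j},\cB)$ can steer to zero form the range of $[\cA_{\lambda_j}|\cB]$, which is $\cA_{\lambda_j}$-invariant. If this range contains $\R^n\times\{0\}$, then it contains every $\{0\}\times E^iF\R^n$, and hence all of $\R^{n+\nu}$.

(ii) If $u$ drives $y_0$ to rest, then the Fourier coefficients of $u\chi_\cO$ drive the modes to rest. Parseval's identity and the lower bound in \eqref{c1} give \eqref{series}.

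Conversely, assume \eqref{series} and take $T'$ from Corollary \ref{transfer}. Each mode can be driven to rest in time $T'$. By \eqref{c1}, the norms of the optimal controls are square summable. So $y_0$ is controllable to rest from $(0,T')\times\Omega$, and hence from $\cO$.

The last two assertions follow from Theorem \ref{cost}. The exceptional subspace is the kernel of $\lim_{\e\to0}\e^\kappa W_\e^\dagger R_\e$.
\end{proof}

Combining this with Theorems \ref{upper} and \ref{sharp}, we obtain the sharp loss.

\begin{corollary}\label{main}
Let $n>m\ge1$, $K\ge0$ and $\sigma=(n-m)\big((K+1)(n-m+1)+2\big)$.

(i) If $M$ is of the form \eqref{ker}, Assumption \ref{moc} holds and \eqref{rank} holds at every $\lambda_j$, then every state in $\cH^\sigma$ is controllable to rest from $\cO$.

(ii) There are a system \eqref{sys} with a polynomial kernel of degree $K$, satisfying \eqref{rank} for all $\lambda$, and a vector $v\in\R^n\setminus\{0\}$ with the following property. For all $\Omega$, $T$, measurable $\cO\subset Q$ and $\varphi\in L^2(\Omega)$, the state $\varphi v$ is controllable to rest from $\cO$ only if $\varphi v\in\cH^\sigma$.
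\end{corollary}

In (ii), it is enough to apply Theorem \ref{data} with $\cO=Q$.

\begin{remark}
The systems in (ii) satisfy $\rank[A|B]=n$. Without their memory term they would be null controllable in $L^2$ from any fixed open set, by \cite{ABDG}. Some loss is also the usual situation. If $\det M_K\ne0$, then $\nu=np$, so Theorem \ref{upper} gives $\kappa\ge1$ whenever $m<n$ and the rank condition holds. The loss includes boundary conditions: if $\kappa\ge1$, a generic constant state is not controllable to rest.
\end{remark}

\subsection{An infinite loss}

For $K\ge1$, the goal \eqref{mt} may involve only part of the memory, and so it may be attainable when \eqref{rank} fails. The next example shows that moving controls can then be much weaker than controls acting everywhere.

\begin{theorem}\label{infinite}
Consider \eqref{sys} with
$$A=0,\qquad M(t)=\begin{pmatrix}t&t^2/2\\1&t\end{pmatrix},\qquad B=\binom10.$$

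(i) For every $\lambda>0$, the ordinary differential system obtained by replacing $-\Delta$ with $\lambda$ satisfies the rank condition of \cite[Theorem 3.3(i)]{CZZ} with $\widetilde M=M$. For every $T>0$, every $y_0\in L^2(\Omega)^2$ is memory-type null controllable from $Q$.

(ii) Suppose that $\cO$ does not meet $(T-\delta,T)\times U$, where $\delta>0$ and $U\subset\Omega$ is nonempty and open. If $y_0$ is memory-type null controllable from $\cO$, then its second component is real analytic in $U$. In particular, no state $(0,\varphi)$ with $0\ne\varphi\in C_c^\infty(U)$ is memory-type null controllable from $\cO$.
\end{theorem}

The hypothesis of (ii) holds for the supports in \cite[Theorem 4.7]{CZZ}, unless the closure of the support at time $T$ contains all of $\Omega$.

\begin{proof}
Put
$$v=\int_0^t\Big[(t-s)y_1(s)+\frac{(t-s)^2}2y_2(s)\Big]ds,\qquad w=\int_0^ty_2(s)\,ds.$$
The memory term is $(v,v_t)$, and the system reads
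\begin{equation}\label{ex}
(\partial_t-\Delta)y_1=v+u\chi_\cO,\qquad(\partial_t-\Delta)y_2=v_t,\qquad v_{tt}=y_1+w,\qquad w_t=y_2.
\end{equation}
The goal \eqref{mt} is that $y_1$, $y_2$, $v$ and $v_t$ vanish at $T$. Integrating the second equation gives
\begin{equation}\label{cons}
y_2-\Delta w=v+y_2(0).
\end{equation}

(i) Consider one mode, with initial value $(\alpha,\beta)$. Let $v$ be any smooth function with $v(0)=v'(0)=0$ and $v''(0)=\alpha$. The formulas
$$w=\int_0^te^{-\lambda(t-s)}(v(s)+\beta)\,ds,\qquad y_2=w',\qquad y_1=v''-w$$
give a solution of \eqref{ex} for this mode, with control
\begin{equation}\label{u}
u=v'''+\lambda v''-2v-\beta.
\end{equation}
We can prescribe $v(T)$, $v'(T)$, $v''(T)$ and $w(T)$ freely. Since $y_2=v+\beta-\lambda w$, the vector $(y_1,y_2,v,v')(T)$ can take any value in $\R^4$. The columns of the matrix in \cite[Theorem 3.3(i)]{CZZ} are the derivatives at $0$ of the impulse response of this vector. That response is analytic, so the matrix has rank $4$.

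It remains to bound the cost uniformly for large $\lambda$. The goal \eqref{mt} amounts to
\begin{equation}\label{tar}
v(T)=v'(T)=0,\qquad v''(T)=\frac\beta\lambda,\qquad\int_0^Te^{-\lambda(T-t)}v(t)\,dt=\frac\beta\lambda e^{-\lambda T}.
\end{equation}
Fix a smooth function $\theta$ which equals $1$ near $0$ and vanishes for $t\ge T/2$. For $\lambda>2/T$, take $v=v_1+v_2$ with
$$v_1=\alpha\,\theta(t)\,\frac{e^{-\lambda t}-1+\lambda t}{\lambda^2},\qquad v_2=\lambda^{-3}g(\lambda(T-t)).$$
Here $g\in C^\infty([0,\infty))$ is supported in $[0,1]$ and satisfies $g(0)=g'(0)=0$, $g''(0)=\beta$ and
$$\int_0^1e^{-\tau}g(\tau)\,d\tau=\lambda^4\Big(\frac\beta\lambda e^{-\lambda T}-\int_0^Te^{-\lambda(T-t)}v_1\,dt\Big).$$
Then \eqref{tar} holds. The right side is at most $C\lambda^4e^{-\lambda T/2}(|\alpha|+|\beta|)$ in absolute value, so we may choose $|g|_{C^3}\le C(|\alpha|+|\beta|)$.

The function $f=\lambda^{-2}(e^{-\lambda t}-1+\lambda t)$ satisfies $f'''+\lambda f''=0$, and $\lambda f$, $\lambda f'$ and $f''$ are bounded on $[0,T]$. So \eqref{u} gives $|u|\le C(|\alpha|+|\beta|)$, with $C$ independent of $\lambda$. Summing over the modes proves (i).

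(ii) Let $u$ achieve \eqref{mt}. Fix $x_0\in U$ and put $D_\rho=(T-\rho^2,T)\times\{|x-x_0|<\rho\}$. Choose $\rho_0$ so small that $D_{\rho_0}\subset Q\cap\big((T-\delta,T)\times U\big)$. In $D_{\rho_0}$, the vector $X=(y_1,y_2,v,v_t,w)$ solves \eqref{ex} without control. The interior $L^2$ estimate for the heat equation gives
$$|X_t|_{L^2(D_{\rho'})}\le C(\rho-\rho')^{-2}|X|_{L^2(D_\rho)},\qquad\rho_0/2\le\rho'<\rho\le\rho_0.$$
Since $X_t$ solves the same system, we may iterate this over $k$ equal steps. We obtain
$$|\partial_t^kX|_{L^2(D_{\rho_0/2})}\le(Ck^2)^k|X|_{L^2(D_{\rho_0})}.$$
Let $U'=\{|x-x_0|<\rho_0/2\}$. Then $X$ is smooth in $t$ up to $T$ with values in $L^2(U')^5$, and the functions $q_k=\partial_t^ky_2(T)$ satisfy
\begin{equation}\label{gev}
|q_k|_{L^2(U')}\le C^{k+1}(2k)!.
\end{equation}
The equations \eqref{ex} and their time derivatives hold at $t=T$, in the sense of distributions on $U'$.

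By \eqref{ex}, the function $\eta=\partial_ty_1-y_2$ solves the heat equation in $D_{\rho_0/2}$. Also $\eta(T)=\Delta y_1(T)+v(T)-y_2(T)=0$. Hence $\partial_t^k\eta(T)=0$ on $U'$ for all $k$. Moreover,
$$(\partial_t-\Delta)\partial_t^2y_2=v_{ttt}=\eta+2y_2.$$
Evaluating at $T$ and using \eqref{mt}, we find
$$q_0=q_1=0,\qquad q_2=w(T),\qquad\Delta q_k=q_{k+1}-2q_{k-2}\quad(k\ge2).$$
So $\Delta^kw(T)$ is a linear combination of $q_2,\dots,q_{k+2}$, and the absolute values of the coefficients sum to at most $3^k$. By \eqref{gev},
$$|\Delta^kw(T)|_{L^2(U')}\le C^{k+1}(2k)!,\qquad k\ge0.$$
By the theorem of Kotake and Narasimhan \cite{KN}, a function satisfying these bounds is real analytic in $U'$. Finally, \eqref{cons} at time $T$ gives $y_2(0)=-\Delta w(T)$. So $y_2(0)$ is analytic near $x_0$.
\end{proof}

\section{Further comments}\label{s5}

\begin{itemize}
\item For $K=0$, Theorem \ref{data} and Corollary \ref{main} are statements about the goal \eqref{mt}. For $K\ge1$, the lower bound of Corollary \ref{main} is proved for controllability to rest only. We have not characterized the systems and supports for which \eqref{mt} can be achieved. By Theorem \ref{infinite}, the answer must take into account the support near time $T$.

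\item The proof of Theorem \ref{upper} uses that $\lambda$ enters only through $s+\lambda$. This is no longer true when the equations have different diffusion coefficients, and we do not know the largest loss in that case.

\item The number \eqref{loss} is unbounded in $K$, already for two equations and one control. Hence, once there are fewer controls than equations, no theorem on controllability to rest can hold in one fixed space $\cH^\sigma$ for all polynomial kernels satisfying the rank condition. It would be interesting to know which classes of smooth data replace $\cH^{2\kappa}$ for analytic kernels.
\end{itemize}

\end{document}
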